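\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathrm{E}}
\newcommand{\rel}{\approx_{\mathrm{rel}}}

\begin{document}

\title{Shortest Path Feature Vectors of Random Graphs:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the shortest path kernel on sparse random graphs with one or two clusters. Hermansson, Johansson and Watanabe showed that, at every constant distance, the expected feature vectors of the two classes agree up to a factor $1\pm2/(c_0-1)$, where $c_0\ge2+\sqrt3$ is the asymptotic average degree. Their derivation treats overlapping paths as independent. We give a short proof that needs no such assumption and handles both classes at once, using only linearity of expectation and one union bound. The same proof improves the factor to $1\pm O(1/n)$, for every constant $c_0>0$.
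\end{abstract}

\section{Introduction}
\label{sec:intro}

A graph kernel can separate two classes of graphs only if its features behave differently on them. The \emph{shortest path} kernel of Borgwardt and Kriegel~\cite{BK} takes as features the numbers of node pairs at each distance. Hermansson, Johansson and Watanabe~\cite{HJW} observed that it often fails to tell Erd\H{o}s-R\'enyi graphs from planted partition graphs of the same density. Their explanation is the main theorem of their paper~\cite[Theorem~1]{HJW}. It says that for edge density $c_0/n$ with $c_0\ge2+\sqrt3$, and for constant $d$, the expected numbers of nodes at distance $d$ from a fixed node agree in the two models within a factor $1\pm2/(c_0-1)$, up to a relative error $O(1/n)$.

The proof in~\cite{HJW} assumes, following Fronczak et al.~\cite{FFH}, that different paths occur independently, and it truncates an inclusion-exclusion formula. It then subtracts estimates for the probabilities of distance at most $d$ and at most $d-1$. The two-cluster model gets a second calculation, which sorts paths by how often they change cluster. Finally, the two resulting intervals are compared.

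The correct limiting value, $c_0^d$, is familiar from the theory of sparse random graphs, and we do not claim it as new. Mossel et al.~\cite[Proposition~4.2]{MNS} and Bordenave et al.~\cite[Sect.~9]{BLM} couple the neighborhood of a node with a Poisson branching process. That route goes through an exploration process, bounds on neighborhood growth and Poisson approximation, and it takes a further moment estimate to pass from a coupling to expectations. Loomba and Jones~\cite{LJ} express the distribution of short distances by powers of the expected adjacency matrix, using a recursion that neglects asymptotically vanishing correlations. Closest to our method is the standard technique of path counting~\cite[Chap.~6]{vdH}. In particular, our bound on the chance that two given nodes are joined by a short path is well known; see for instance~\cite{DKLR}.

In this paper we show that this first moment bound is enough to prove the theorem. Two paths need not be independent, but a path \emph{is} independent of the edges outside it, and those edges rarely provide a short detour. Almost all paths of length $d$ are therefore unique shortest paths, and we may count paths instead of nodes. The expected number of paths is governed by the expected degree, which is the same in both models. The proof is self-contained and needs no coupling, second moment, inclusion-exclusion or case distinction between clusters.

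Section~\ref{sec:prelim} fixes notation and Sect.~\ref{sec:models} describes the two models. The theorem is stated and proved in Sect.~\ref{sec:analysis}. We close in Sect.~\ref{sec:concl} with a question that remains.

\section{Preliminaries}
\label{sec:prelim}

All graphs are simple and undirected, on a set $V$ of $n$ nodes. A \emph{path} of length $k\ge0$ is a sequence $(v_0,\ldots,v_k)$ of distinct nodes of $V$. Its edges are the pairs $\{v_{i-1},v_i\}$, and it is \emph{present} in a graph $G$ if all of them are edges of $G$.

As in the analysis of~\cite{HJW}, we fix a source node $s$ and write $n_d$ for the number of nodes at distance exactly $d$ from $s$. Among these, $n_{d,x}$ counts the nodes with exactly $x$ shortest paths from $s$. The vectors $[n_d]_{d\ge1}$ and $[n_{d,x}]_{d,x\ge1}$ are the \emph{shortest path index} (SPI) and \emph{generalized shortest path index} (GSPI) feature vectors. In both models below all nodes are alike, so counting node pairs instead would multiply every expectation by $n/2$.

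For positive quantities depending on $n$, the notation $a\rel b$ stands for $a/b=1+O(1/n)$.

\section{Random Graph Models}
\label{sec:models}

We use the models of~\cite{HJW}. Fix constants $c_0>0$ and $0<\alpha_0<1$, and put
\[
p_1=c_0/n,\qquad p_2=(1+\alpha_0)p_1,\qquad q_2=2p_1-p_2-2(p_1-p_2)/n,
\]
where $n$ is even and large enough that $p_2<1$. Each pair $\{u,v\}$ becomes an edge with probability $p_{uv}$, independently of the other pairs. In a \emph{one-cluster graph}, $p_{uv}=p_1$. In a \emph{two-cluster graph}, $V$ is split into two halves, with $p_{uv}=p_2$ within a half and $p_{uv}=q_2$ across. We set $p_{uu}=0$, and mark the features of a $z$-cluster graph by a superscript $(z)$.

Since $(n/2-1)p_2+(n/2)q_2=(n-1)p_1$ and $0<q_2<p_2<2p_1$, both models satisfy
\begin{equation}
\label{eq:model}
\sum_{w\in V}p_{uw}=c_0-p_1
\quad\text{and}\quad
p_{uv}\le2p_1
\qquad\text{for all }u,v\in V.
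\end{equation}
Besides the independence of the edges, this is all we will use.

\section{Analysis}
\label{sec:analysis}

We first compare the SPI feature vectors of the two models, and then note what else the proof yields.

\subsection{Comparison of SPI Feature Vectors}

\begin{theorem}
\label{thm:main}
Let $d\ge1$ and $\varepsilon=\frac{2d^2}{n}(1+c_0+\cdots+c_0^d)$. For $z\in\{1,2\}$,
\begin{equation}
\label{eq:main}
(1-\varepsilon)\,c_0^d\;\le\;\E[n_d^{(z)}]\;\le\;c_0^d .
\end{equation}
In particular, $\E[n_d^{(1)}]\rel\E[n_d^{(2)}]$ for every constant $d$. If moreover $c_0>1$, then for all sufficiently large $n$,
\begin{equation}
\label{eq:hjw}
\E[n_d^{(1)}]\in\E[n_d^{(2)}]\Bigl(1\pm\frac{2}{c_0-1}\Bigr).
\end{equation}
\end{theorem}

\noindent
{\bf Remark.}~
Theorem~1 of~\cite{HJW} is (\ref{eq:hjw}) for $c_0\ge2+\sqrt3$, with an additional relative error $O(1/n)$ allowed.
\medskip

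\begin{proof}
Consider either model. We begin by counting paths. Appending a new node $v$ to a path $(v_0,\ldots,v_i)$ multiplies its probability of being present by $p_{v_iv}$. By (\ref{eq:model}), the sum of these factors over all new nodes $v$ lies between $c_0-(2i+1)p_1$ and $c_0$. So by induction, the expected number of present paths of length $k$ starting at any given node is at most $c_0^k$.

Let $X$ be the number of present paths of length $d$ starting at $s$. Since $n_d\le X$, the upper bound in (\ref{eq:main}) follows. For the lower bound we may assume $\varepsilon<1$, and hence $2d<n$. The same induction then gives
\begin{equation}
\label{eq:paths}
\E[X]\ge(c_0-2dp_1)^d=c_0^d\,(1-2d/n)^d\ge c_0^d\,(1-2d^2/n).
\end{equation}

Now fix a path $P$ of length $d$ starting at $s$, and let $t$ be its last node. A \emph{detour} of $P$ is a path of length at most $d$ that joins two distinct nodes of $P$ and has no edge in common with $P$. Call $P$ \emph{good} if it is present and none of its detours is. A good $P$ is the only present path of length at most $d$ from $s$ to $t$. Indeed, any other such path has an edge outside $P$, and following it from this edge in both directions until it first meets $P$ gives a present detour. Thus the good paths end in distinct nodes at distance $d$ from $s$, and their number is at most $n_d$.

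It remains to see that detours are rare. A path of length $k$ between given nodes $u$ and $v$ is a path of length $k-1$ from $u$ followed by the edge to $v$. So the expected number of present ones is at most $c_0^{k-1}\cdot2p_1=2c_0^k/n$. There are $\binom{d+1}{2}\le d^2$ pairs of nodes on $P$, so by the union bound $P$ has a present detour with probability at most
\[
\delta=\frac{2d^2}{n}(c_0+\cdots+c_0^d)=\varepsilon-\frac{2d^2}{n}.
\]
This event involves no edge of $P$, so it is independent of the presence of $P$. Summing over $P$ and using (\ref{eq:paths}), we get
\[
\E[n_d]\;\ge\;\sum_P\Pr[P\text{ is good}]\;\ge\;(1-\delta)\,\E[X]\;\ge\;(1-\varepsilon)\,c_0^d .
\]

This proves (\ref{eq:main}). For constant $d$ we have $\varepsilon=O(1/n)$, and therefore $\E[n_d^{(1)}]/\E[n_d^{(2)}]=1+O(1/n)$. This implies (\ref{eq:hjw}), because $2/(c_0-1)$ is a positive constant.
\qed
\end{proof}

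\subsection{Further Consequences of the Proof}

The distance $d$ need not be constant. For fixed $c_0>1$ and $0<\gamma<1$, and any $d\le(1-\gamma)\log_{c_0}n$, we have $\varepsilon=O(n^{-\gamma}\log^2n)$. By (\ref{eq:main}), the ratio of the two expectations tends to $1$ uniformly over this range.

The number of clusters does not matter either. Take any model with independent edges that satisfies (\ref{eq:model}) with $Kp_1$ in place of $2p_1$, for some $K\ge1$. The proof goes through with $K$ in place of the factor $2$, and gives (\ref{eq:main}) with $\varepsilon=\frac{Kd^2}{n}(1+c_0+\cdots+c_0^d)$. This covers planted partitions into any fixed number of equal clusters, a case that~\cite{HJW} leaves for future work.

Finally, the last node of a good path has exactly one shortest path from $s$. Hence (\ref{eq:main}) also holds for $\E[n_{d,1}^{(z)}]$, and $\sum_{x\ge2}\E[n_{d,x}^{(z)}]\le\varepsilon c_0^d$. For constant $c_0$ and $d$, the expected GSPI feature vectors therefore satisfy
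\[
\sum_{x\ge1}\bigl|\E[n_{d,x}^{(1)}]-\E[n_{d,x}^{(2)}]\bigr|\le3\varepsilon c_0^d=O(1/n).
\]

\section{Conclusions and Future Work}
\label{sec:concl}

We have proved the theorem of Hermansson, Johansson and Watanabe by counting paths without detours. The argument removes their independence assumption, and shows that neither the error term $2/(c_0-1)$ nor the threshold $2+\sqrt3$ is inherent in the models.

Like the original theorem, our result concerns graphs that are large compared with their average degree. The experiments of~\cite{HJW} have $c_0=40$ and $n\le1000$. There $c_0^2>n$, multiple shortest paths of length two are common, and our lower bound is trivial for $d\ge2$. It would be interesting to prove guarantees on the classification accuracy of the SPI and GSPI feature vectors when $c_0$ is of order $\sqrt n$.

\end{document}
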